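# The Expected Cost of Interventional TreeSHAP: How Many Leaves It Visits and Why

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventional TreeSHAP explains a decision tree by comparing an input with a baseline, and its cost is usually described as linear in the size of the tree. Yet the algorithm skips every branch that no mixture of the two points can reach. We ask how much of the tree remains when both points are drawn from the data distribution. For independent features with arbitrary marginals, and for any tree with $L$ leaves, at most $L^{\log_2(3/2)}\approx L^{0.585}$ leaves are visited on average. This bound is attained, and no exact algorithm improves the resulting running time by more than a constant factor on all trees. Under a Gaussian copula with largest eigenvalue $\kappa$, the worst-case exponent becomes $1-\Theta(1/\kappa)$. For one-hot encoded features we find the exact exponent, about $0.656$, whereas Partition-TreeSHAP retains $0.585$ under every embedding.

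**Keywords:** TreeSHAP, Decision Trees, Shapley Values, Average-Case Complexity, One-Hot Encoding

## 1 Introduction

Predictions of tree ensembles are commonly explained with Shapley values (Shapley, 1953; Lundberg and Lee, 2017). Interventional TreeSHAP (Lundberg et al., 2020) computes these values exactly. For one input, one baseline and a tree with $L$ leaves and depth $D$, it takes time $O(L)$. Later methods share work across a large set of baselines (Zern et al., 2023; Nadel and Wettenstein, 2026). For instance, that of Wettenstein et al. (2026) spends $O(LD)$ per input after a preprocessing step exponential in $D$. All of these bounds are at least linear in $L$ for each explained input.

In their proof of correctness, Laberge and Pequignot (2022) isolate two pruning rules that keep the algorithm away from leaves whose contribution is null. They also introduce Partition-TreeSHAP, which treats the columns of an encoded feature as one player. Their complexity analysis, however, charges for every node of the tree. This leaves a question that, to our knowledge, has not been studied: *how many leaves survive the pruning when the input and the baseline come from the data?* The answer matters in three ways.

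- **Efficiency:** The algorithm is run on many pairs of data points, so its total cost is governed by an average over pairs.
- **Sparsity:** The number of visited leaves limits the number of features that receive credit.
- **Encoding:** One-hot columns are dependent, so preprocessing may change the cost of an explanation.

The closest result comes from circuit complexity. Rossman (2021, Theorem 2) proves, and describes as probably folklore, that a $p$-random restriction shrinks a Boolean decision tree from $L$ leaves to at most $L^{\log_2(1+p)}$ on average. Taking $p=1/2$ answers our question for uniform random bits. That argument needs each test to be a fair coin, whereas trained trees make unbalanced splits and test real features repeatedly. Pruned traversals also arise in partial match queries (Flajolet and Puech, 1986), which are analyzed on random trees rather than arbitrary ones. Our contributions are the following.

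1. For all independent features and all trees, at most $L^{\log_2(3/2)}$ leaves are visited on average. This follows from a Kraft-type inequality for disjoint boxes.
2. We determine the worst-case expected running time for every size and depth, with a lower bound that holds for all exact algorithms. We also cover baselines taken from the training set.
3. We show that the cost stays sublinear under bounded dependence.
4. We find the exact exponent for one-hot columns, and show that grouping the columns can give a polynomial speedup.

**Section 2** recalls the algorithm. **Section 3** bounds the number of visited leaves, and **Section 4** treats the running time. Dependent features are the subject of **Section 5**, and embedded features that of **Section 6**. **Section 7** concludes.

## 2 Interventional TreeSHAP

### 2.1 Shapley Values of a Decision Tree

Let $h:\mathbb R^d\to\mathbb R$ be a binary decision tree. Each internal node $n$ tests whether $x_{i_n}\le\gamma_n$, and each leaf $l$ holds a value $v_l$. The points that reach a node $n$ form its *cell* $B_n=\prod_i A_{n,i}$, a product of intervals.

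Fix an input $x$ and a baseline $z$. For a set $S$ of features, the *hybrid* $r_S$ agrees with $x$ on $S$ and with $z$ elsewhere. The Shapley value of feature $i$ is

$$\phi_i=\sum_{S\not\ni i}W(|S|,d)\,\big(h(r_{S\cup\{i\}})-h(r_S)\big),\qquad W(k,d)=\frac{k!\,(d-k-1)!}{d!}.$$

Following Laberge and Pequignot (2022), an edge has type X, Z, F or B when its condition is satisfied by $x$ only, by $z$ only, by both, or by neither. Along a path from the root, $S_X$ and $S_Z$ collect the features of the type X and type Z edges. They prove that the following procedure, started at the root with empty sets, computes $\phi$.

**Algorithm 1: Interventional TreeSHAP**

```
Recurse(n, S_X, S_Z):
  if n is a leaf:
      k = |S_X| + |S_Z|
      add       W(|S_X| - 1, k) v_n  to    phi_i  for i in S_X
      subtract  W(|S_X|, k) v_n      from  phi_i  for i in S_Z
  else if x and z go to the same child c:        (Scenario 1)
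      Recurse(c, S_X, S_Z)
  else if i_n is in S_X:                         (Scenario 2)
      Recurse(child of x, S_X, S_Z)
  else if i_n is in S_Z:                         (Scenario 2)
      Recurse(child of z, S_X, S_Z)
  else:                                          (Scenario 3)
      Recurse(child of x, S_X + {i_n}, S_Z)
      Recurse(child of z, S_X, S_Z + {i_n})
```

### 2.2 Visited Nodes

We write $V$ for the number of visited leaves and $Q$ for the number of visited nodes.

**Lemma 1 (Visit Criterion).** *A node $n$ is visited if and only if, for every feature $i$, we have $x_i\in A_{n,i}$ or $z_i\in A_{n,i}$. Equivalently, $B_n$ contains a hybrid.*

*Proof.* Inspecting the three scenarios shows, by induction on the depth, that $n$ is visited exactly when its path has no type B edge and $S_X\cap S_Z=\emptyset$. A type B edge on feature $i$ excludes both $x_i$ and $z_i$ from $A_{n,i}$. If there is no such edge, then $x_i\notin A_{n,i}$ exactly when $i\in S_Z$, and $z_i\notin A_{n,i}$ exactly when $i\in S_X$. ∎

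From now on, $x$ and $z$ are independent draws from a distribution $\mu$ with marginals $\mu_i$. The tree is arbitrary and fixed.

**Definition 2 (Visit Probability).** *A box is a product $B=\prod_iA_i$ of measurable sets, and*

$$\pi(B)=\mathbb P\big(x_i\in A_i\text{ or }z_i\in A_i\text{ for every }i\big).$$

Writing $\pi_n=\pi(B_n)$, **Lemma 1** gives $\mathbb E V=\sum_l\pi_l$. When the features are independent,

$$\pi(B)=\prod_i g(\mu_i(A_i)),\qquad g(p):=p(2-p). \tag{1}$$

As a toy example, take a complete tree of depth $D$ on independent fair bits, with no bit tested twice on a path. Each leaf has $\pi_l=(3/4)^D$, so $\mathbb EV=(3/2)^D$. At depth 16, this is about 657 of the 65,536 leaves. We will show that this example is the worst one.

## 3 Expected Number of Visited Leaves

We use the constants

$$\alpha=\log_2(3/2)\approx0.585,\qquad r=\frac1{1-\alpha}\approx2.409,$$

so that $(3/4)^r=1/2$. All our bounds on $\mathbb EV$ go through Hölder's inequality: for $s>1$ and $L$ numbers $\pi_l\ge0$,

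$$\sum_l\pi_l^s\le1\quad\Longrightarrow\quad\sum_l\pi_l\le L^{1-1/s}. \tag{2}$$

For fair bits, $\pi_l^r$ equals the mass $\mu(B_l)$, and these masses sum to one. Unbalanced splits destroy this relation. A leaf behind $k$ tests on distinct features, each passed with probability $1-\varepsilon$, has mass $(1-\varepsilon)^k$ but visit probability $(1-\varepsilon^2)^k$. Such a leaf can hold almost no data and still be visited almost always. We therefore replace the mass with the probability of winning a vote.

### 3.1 Domination by Majority Votes

A strict majority of three, respectively five, independent samples falls in a set of probability $p$ with probability

$$M_3(p)=3p^2-2p^3,\qquad M_5(p)=10p^3-15p^4+6p^5.$$

**Lemma 3 (Majority Domination).** *Let $\eta=16r/9-4\approx0.283$ and $M=(1-\eta)M_3+\eta M_5$. Then $g(p)^r\le M(p)$ for all $p\in[0,1]$.*

*Proof.* Put $E=M-g^r$, which vanishes at $0$, $1/2$ and $1$. Differentiation gives $E'(p)=2p(1-p)H(p)$, where

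$$H(p)=3(1-\eta)+15\eta\,p(1-p)-r\,p^{a}(2-p)^{a+1},\qquad a=r-2\in(0,1).$$

The choice of $\eta$ makes $H(1/2)=3+3\eta/4-4r/3=0$. By Rolle's theorem, $H$ also vanishes at some $p_1\in(0,1/2)$ and some $p_2\in(1/2,1)$.

On $(0,1)$, the derivatives of orders $0,1,2,3$ of $p^a$ have signs $+,+,-,+$. Those of $(2-p)^{a+1}$ have signs $+,-,+,+$. All four terms of Leibniz's formula for the third derivative of the product are thus positive, so $H'''<0$.

Interpolating $H$ at its three zeros, we get for each $p\in(0,1)$ some $\xi\in(0,1)$ with

$$H(p)=\tfrac16H'''(\xi)\,(p-p_1)(p-\tfrac12)(p-p_2).$$

Hence $E$ increases and then decreases on $[0,1/2]$, and does the same on $[1/2,1]$. It vanishes at the ends of both intervals, so it is nonnegative. ∎

### 3.2 A Kraft Inequality for Boxes

**Theorem 4 (Kraft Inequality).** *Suppose that the features are independent, with values in any measurable spaces. Every finite family of pairwise disjoint boxes satisfies*

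$$\sum_B\pi(B)^r\le1.$$

*Proof.* Independently for each feature $i$, draw a jury of independent samples from $\mu_i$. The jury has five members with probability $\eta$ and three otherwise. Call a box $\prod_iA_i$ *elected* if, for every $i$, a strict majority of jury $i$ lies in $A_i$.

Two disjoint boxes have disjoint sides in some coordinate, and these sides cannot both hold a strict majority. So at most one box is elected. By (1) and **Lemma 3**,

$$\sum_B\pi(B)^r\le\sum_B\prod_iM(\mu_i(A_i))=\sum_B\mathbb P(B\text{ is elected})\le1.\qquad∎$$

Summing the probabilities of mutually exclusive events is a classical device for such inequalities; see Tuza (1987). The new ingredient is the mixture of juries, which touches $g^r$ at $1/2$ and so loses nothing in the exponent. We can now state the main theorem.

**Theorem 5 (Visited Leaves).** *If the features are independent, every decision tree with $L$ leaves satisfies*

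$$\mathbb EV\le L^{\log_2(3/2)}.$$

*Equality is attained for every $L$ that is a power of two.*

*Proof.* The cells of the leaves are disjoint, so **Theorem 4** and (2) give $\mathbb EV\le L^{1-1/r}=L^\alpha$. The toy example gives equality. ∎

The bound does not depend on the dimension, the depth, the thresholds or the marginals.

**Corollary 6 (Sparsity).** *Under the same assumption, the expected number of features with $\phi_i\ne0$ is at most $L^\alpha-1$.*

*Proof.* A feature receives credit only after entering $S_X$ or $S_Z$ in Scenario 3. The traversal branches exactly at the Scenario 3 nodes, so there are $V-1$ of them. ∎

## 4 Running Time

Algorithm 1 can be implemented with constant work per visited node, by passing the leaf contributions back up the tree (Lundberg et al., 2020; see also Laberge and Pequignot, 2022, Section 4.3). Its running time is then $O(Q)$, apart from a one-time initialization of the arrays shared by all calls. In the next two theorems, $L\ge2$ and $D$ are integers with $\log_2L\le D\le L-1$, and

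$$\Delta=1+D-\log_2L$$

measures how much deeper than a complete tree the tree may be.

### 4.1 Upper Bound

**Theorem 7 (Expected Running Time).** *If the features are independent, every tree with at most $L$ leaves and depth at most $D$ satisfies*

$$\mathbb EQ\le\tfrac92\,L^\alpha\Delta^{1-\alpha}.$$

*Proof.* The $N_k$ nodes at depth $k$ have disjoint cells. By **Theorem 4** and (2), at most $N_k^\alpha$ of them are visited on average.

Since $N_k\le2^k$, the depths $k\le\log_2L$ contribute at most $\sum_{k\le\log_2L}(3/2)^k\le3L^\alpha$. There are at most $\Delta$ other depths, holding at most $2L$ nodes in total. By concavity, they contribute at most $\Delta^{1-\alpha}(2L)^\alpha=\frac32\Delta^{1-\alpha}L^\alpha$. Finally, $\Delta\ge1$. ∎

The Taylor-TreeSHAP algorithm of Laberge and Pequignot (2022) makes the same traversal and spends $O(D^2)$ at each visited leaf. It therefore computes all nonzero pairwise Shapley-Taylor indices in expected time $O(L^\alpha D^2)$.

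### 4.2 Optimality

We compare Algorithm 1 with all *exact algorithms*. These may preprocess the tree at no cost, read coordinates of $x$ and $z$ adaptively, and use randomness. They must always list the nonzero Shapley values correctly.

**Theorem 8 (Optimality).** *There is a tree with at most $L$ leaves and depth at most $D$, on independent binary features, for which every exact algorithm reads at least $\frac18L^\alpha\Delta^{1-\alpha}$ coordinates on average.*

*Proof.* Let $t=\lfloor\Delta\rfloor$ and $k=\lfloor\log_2(L/t)\rfloor\ge0$. Start from a complete tree of depth $k$ on fair bits. Replace each leaf by a chain of $t-1$ tests on bits that equal $1$ with probability $1/t$. A chain continues on the value $0$ and ends in a leaf on the value $1$.

Give every internal node its own feature, and let the leaf values increase strictly from left to right. The tree has $2^kt\le L$ leaves and depth $k+t-1\le D$.

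Consider the $t$ nodes on the all-zero path of a chain. Each is visited with probability at least $(3/4)^k(1-t^{-2})^{t-1}\ge(3/4)^{k+1}$. Using $2^k\ge L/(2t)$ and $t\ge\Delta/2$, we find

$$\mathbb EQ\ge\tfrac34(3/2)^kt\ge\tfrac12L^\alpha t^{1-\alpha}\ge\tfrac38L^\alpha\Delta^{1-\alpha}.$$

The root is internal, so at least a third of the visited nodes are internal. It remains to show that an exact algorithm reads $x_i$ or $z_i$ whenever the node $n$ testing feature $i$ is visited.

Fix the random choices and suppose that it reads neither. Its output is then unchanged if we set $(x_i,z_i)$ to $(0,0)$ or to $(1,0)$. In the first case, $\phi_i=0$. In the second case, adding $i$ to a coalition has no effect unless the hybrid reaches $n$. If the hybrid does reach $n$, it moves from the left subtree to the right one and its value increases. Some hybrid reaches $n$ by **Lemma 1**, so $\phi_i>0$. One of the two outputs is wrong, a contradiction. ∎

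### 4.3 Baselines from the Training Set

In practice, the baselines are often training points, and the tree then depends on them. A standard uniform convergence argument shows that this changes little.

**Proposition 9 (Training Pairs).** *Let $X_1,\dots,X_m$ be independent draws from any distribution $\mu$, with $m\ge2$. With probability at least $1-\delta$, all trees of depth at most $D$ simultaneously satisfy*

$$\frac1{m(m-1)}\sum_{a\ne b}V(X_a,X_b)\le2\sum_l\pi_l+\frac{3L}m\Big(D\ln(8dm)+\ln\frac1\delta\Big),$$

*where $L$ is the number of leaves of the tree.*

*Proof.* For each feature $i$ and each $j\in\{1,\dots,m\}$, take the union of all half-lines $(-\infty,\gamma]$ of $\mu_i$-mass at most $j/m$. Do the same with the half-lines $(\gamma,\infty)$. Every split condition can be relaxed to one of these $2dm$ conditions while gaining mass at most $1/m$.

Hence every leaf cell $B$ lies in a box $B'$ from a fixed family of at most $(2dm)^D$ boxes. Moreover, $\pi(B')\le\pi(B)+2D/m$, since the two visit events differ only if $x$ or $z$ falls in one of at most $D$ added margins.

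Let $\hat\pi(B')$ be the fraction of training pairs that visit $B'$, and let $k=\lfloor m/2\rfloor\ge m/3$. As in Hoeffding (1963), $\hat\pi(B')$ is the average, over all orderings of the sample, of a mean of $k$ independent Bernoulli variables with parameter $\pi(B')$. Jensen's inequality gives

$$\mathbb Ee^{k\hat\pi(B')}\le\big(1+(e-1)\pi(B')\big)^k\le e^{2k\pi(B')}.$$

So $\hat\pi(B')>2\pi(B')+3t/m$ has probability at most $e^{-t}$. Take $t=D\ln(2dm)+\ln(1/\delta)$ and a union bound over the family. Outside an event of probability $\delta$, every leaf cell satisfies $\hat\pi(B)\le\hat\pi(B')\le2\pi(B)+(4D+3t)/m$. Sum over the leaves and use $4\le3\ln4$. ∎

A trained tree has $L\le m$. With independent features, the average over training pairs is thus at most $2L^\alpha+O(D\log(dm/\delta))$, whatever the learning algorithm.

## 5 Extension to Dependent Features

Some assumption on the dependence is needed. If all features are copies of one fair bit, then half of the time every binary vector is a hybrid. We measure dependence by the exponent in a Hölder inequality.

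**Definition 10 (Bounded Dependence).** *For $\kappa\ge1$, the distribution $\mu$ is $\kappa$-bounded if all nonnegative measurable functions $f_i$ satisfy*

$$\mathbb E\prod_if_i(x_i)\le\prod_i\big(\mathbb Ef_i(x_i)^\kappa\big)^{1/\kappa}.$$

Independent features are $1$-bounded. Two published inequalities give further examples.

- **Gaussian copulas:** The condition holds if $x_i=\psi_i(G_i)$ for measurable functions $\psi_i$ and a Gaussian vector $G$ whose correlation matrix has largest eigenvalue at most $\kappa$ (Chen et al., 2015, Theorem 1(i)).
- **Shared causes:** It holds if the features are functions of independent latent variables, each of which affects at most $\kappa$ features (Finner, 1992).

**Theorem 11 (Visited Leaves under Dependence).** *If $\mu$ is $\kappa$-bounded, every tree with $L$ leaves satisfies*

$$\mathbb EV\le L^{1-(1-\alpha)/\kappa}.$$

*Conversely, for every integer $\kappa\ge1$, there are Gaussian distributions with largest correlation eigenvalue $\kappa$, and arbitrarily large trees, for which $\mathbb EV>L^{1-1/\kappa}$.*

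*Proof.* Fix a box, and let $f_i(x_i,z_i)$ indicate that $x_i\in A_i$ or $z_i\in A_i$. Applying **Definition 10** first to $x$ and then to $z$ gives

$$\pi(B)\le\mathbb E_z\prod_i\big(\mathbb E_xf_i(x_i,z_i)\big)^{1/\kappa}\le\prod_ig(\mu_i(A_i))^{1/\kappa}.$$

By **Theorem 4** for the product of the marginals, $\sum_l\pi_l^{r\kappa}\le1$. The upper bound follows from (2).

For the converse, take $k$ independent standard Gaussians and repeat each one $\kappa$ times. Let the tree test the signs of all $k\kappa$ features, so that $L=2^{k\kappa}$. Within one group of copies, the hybrids show one sign pattern or all $2^\kappa$ patterns, each with probability $1/2$. Therefore

$$\mathbb EV=\Big(\frac{1+2^\kappa}2\Big)^k>L^{1-1/\kappa}.\qquad∎$$

## 6 Extension to Embedded Features

We now assume that the *raw* features are independent, and that raw feature $j$ is embedded as a block of $b_j$ columns. The tree splits on columns, and $x,z$ denote embedded vectors. Each cell is a product of boxes $C_j\subseteq\mathbb R^{b_j}$, one per block.

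Two procedures are available. Algorithm 1 treats each column as a player. Partition-TreeSHAP (Laberge and Pequignot, 2022, Section 6) makes the same traversal with $i_n$ replaced by the index of its block. They compute different attributions, and we compare only their costs.

**Theorem 12 (Partition-TreeSHAP).** *For every embedding, the upper bounds of **Theorems 5 and 7** hold for Partition-TreeSHAP.*

*Proof.* The proof of **Lemma 1** applies with blocks in place of features. Thus a node is visited exactly when each $C_j$ contains block $j$ of $x$ or block $j$ of $z$. The blocks are independent, and **Theorem 4** allows features with values in $\mathbb R^{b_j}$. ∎

In the rest of the section, $V$ and $\pi$ refer to Algorithm 1 run on the columns. Call a box *proper* if it contains the embedding of some raw value, and a tree *proper* if all its cells are. Every tree grown on data with nonempty leaves is proper.

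### 6.1 Reduction to a Single Feature

**Lemma 13 (Single-Feature Reduction).** *Let $s>1$.*

1. *If $\sum_l\pi_l^s\le1$ for every proper tree that splits within a single block, then the same holds for every proper tree.*
2. *Suppose that a proper single-block tree with at least two leaves has $\sum_l\pi_l^s=1$ and $\pi_{\min}:=\min_l\pi_l>0$. Then, for every $L$, some proper tree on independent copies of that block has at most $L$ leaves and $\mathbb EV\ge\pi_{\min}^{s-1}L^{1-1/s}$.*

*Proof.* Since the blocks are independent, the visit probability of a cell is a product $\prod_j\pi^{(j)}(C_j)$ of one factor per block.

For the first claim, let $F_j(C)$ be the supremum of $\sum_{C'}\pi^{(j)}(C')^s$ over all partitions of $C$ into proper boxes by successive splits. We include the trivial partition, so $F_j(C)\ge\pi^{(j)}(C)^s$. By assumption, $F_j(\mathbb R^{b_j})\le1$. If a split cuts $C$ into proper boxes $C_0$ and $C_1$, then $F_j(C_0)+F_j(C_1)\le F_j(C)$.

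Give each node the weight $\prod_jF_j(C_j)$. A split changes a single factor, so the weights of two children sum to at most the weight of their parent. The leaf weights thus sum to at most one, and each is at least $\pi_l^s$.

For the second claim, we use the construction of Tunstall (1967). Put $\tau=L^{-1/s}/\pi_{\min}$ and start from a single leaf. While some leaf has $\pi_l>\tau$, replace it by the given tree on a fresh block. The process stops, since all visit probabilities of the given tree are below one, and it preserves $\sum_l\pi_l^s=1$. At the end, every leaf satisfies $L^{-1/s}\le\pi_l\le\tau$. Hence there are at most $L$ leaves, and $\sum_l\pi_l\ge\tau^{1-s}$. ∎

### 6.2 One-Hot Encoding

Let $s_*$ be the solution of

$$2(3/4)^{s}+(1/2)^{s}=1.$$

The left side decreases, exceeds one at $s=2.9$, and equals $31/32$ at $s=3$. So $2.9<s_*<3$, and numerically $s_*\approx2.907$. We need two inequalities.

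**Lemma 14 (Two Categories).** *For $q\in[0,1]$, $w=q(1-q)$ and $s=s_*$,*

$$g(q)^s+g(1-q)^s+(2w)^s\le1.$$

*Proof.* Let $P(y)=a_0+a_1y+a_2y^2$ agree with $y^{s-2}$ at $1$, and agree with it in value and slope at $3/4$. Since $0<s-2<1$, the first three derivatives of $y^{s-2}$ have signs $+,-,+$. It follows that $a_2<0$ and $a_1=P'(3/4)-\frac32a_2>0$. The interpolation remainder has the sign of $(y-3/4)^2(y-1)$, so $y^s\le y^2P(y)$ on $[0,1]$.

The numbers $g(q)$ and $g(1-q)$ have sum $1+2w$ and product $w(2+w)$. The sums of their squares, cubes and fourth powers are therefore

$$1+2w^2,\qquad1-3w^2+2w^3,\qquad1-4w^2-8w^3+2w^4.$$

As $a_0+a_1+a_2=1$, we obtain $g(q)^s+g(1-q)^s\le1+w^2R(w)$, where

$$R(w)=(2a_0-3a_1-4a_2)+(2a_1-8a_2)w+2a_2w^2.$$

Equality holds at $w=1/4$, so $R(1/4)=16\big(2(3/4)^s-1\big)=-16\cdot2^{-s}$. Also, $R'(w)=2a_1-4a_2(2-w)>0$ on $[0,1/4]$. Thus

$$g(q)^s+g(1-q)^s\le1-2^{-s}(4w)^2.$$

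Finally, $(2w)^s\le2^{-s}(4w)^2$ because $4w\le1$. ∎

**Lemma 15 (Many Categories).** *Let $p_1\ge p_2\ge\dots\ge0$ be finitely many numbers with sum at most one. With $\sigma=\sum_cp_c^2$ and $s=s_*$,*

$$T:=(1-\sigma)^s+\sum_cg(p_c)^s\le1.$$

*Proof.* We use twice that, for $\theta>0$, the function $p^\theta(2-p)^s$ increases on $[0,2\theta/(\theta+s)]$.

*Case $p_1\le7/15$.* Take $\theta=s-2$, for which $2\theta/(\theta+s)>7/15$. Then $g(p_c)^s\le Kp_c^2$ with $K=(15/7)^2(161/225)^s$, and so $T\le(1-\sigma)^s+K\sigma$. This bound is convex in $\sigma$, and $\sigma\le p_1\le7/15$. It equals one at $\sigma=0$. At $\sigma=7/15$, it is at most

$$(8/15)^{2.9}+\tfrac{15}7(161/225)^{2.9}<0.17+0.82<1.$$

*Case $p_1>7/15$.* Put $q=1-p_1<8/15$ and $w=q(1-q)$. If $q=0$ then $T=1$, so assume $q>0$. For $c\ge2$, let $\rho_c=p_c/q$. Then $\sum_{c\ge2}\rho_c\le1$ and $u:=\sum_{c\ge2}\rho_c^2\le1$. Since $1-\sigma=(1-u)g(q)+u\cdot2w$, convexity gives

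$$(1-\sigma)^s\le(1-u)\,g(q)^s+u\,(2w)^s. \tag{3}$$

Now take $\theta=s-7/4$, for which $2\theta/(\theta+s)>8/15$. By monotonicity and the AM-GM inequality, each $c\ge2$ satisfies

$$g(p_c)^s\le g(q)^s\rho_c^{7/4}\le g(q)^s\,\frac{3\rho_c^2+\rho_c}4.$$

Moreover, $2w/g(q)=(2-2q)/(2-q)\ge7/11$ and $(7/11)^3>1/4$, so $g(q)^s/4\le(2w)^s$. Summing over $c\ge2$ yields

$$\sum_{c\ge2}g(p_c)^s\le g(q)^s\Big(u+\frac{1-u}4\Big)\le u\,g(q)^s+(1-u)(2w)^s. \tag{4}$$

Adding (3), (4) and the term $g(p_1)^s=g(1-q)^s$ bounds $T$ by the left side of **Lemma 14**. ∎

**Theorem 16 (Exponent for One-Hot Columns).** *Let $\beta=1-1/s_*\approx0.656$. If each raw feature is numerical or one-hot encoded, every proper tree with $L$ leaves satisfies*

$$\mathbb EV\le L^\beta.$$

*Conversely, for every $L$, some proper tree on one-hot encoded features has at most $L$ leaves and $\mathbb EV\ge L^\beta/4$.*

*Proof.* We check the hypothesis of **Lemma 13**(1) with $s=s_*$. For a numerical feature, it follows from **Theorem 4**, since $s_*>r$.

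In a proper tree on a one-hot block, each split separates one category from those that remain. The child holding that category cannot be split again, so the tree is a chain. Let $p_c$ be the probabilities of the separated categories. The leaf of category $c$ is visited exactly when $x$ or $z$ has category $c$, which has probability $g(p_c)$. The last leaf is missed exactly when $x$ and $z$ share a separated category, which has probability $\sum_cp_c^2$. **Lemma 15** now gives the hypothesis, and (2) gives the upper bound.

For the converse, take three categories with probabilities $1/2,1/2,0$, and separate the first two. The leaves have visit probabilities $3/4,3/4,1/2$. Apply **Lemma 13**(2), noting that $2^{1-s_*}>1/4$. ∎

The category of probability zero is only a convenience. Giving it a small positive probability yields, by continuity, an exponent arbitrarily close to $\beta$.

The example also shows where the extra cost comes from. Mixing the columns of two different categories can produce the all-zero block. This block encodes no category, yet it leads to a third leaf. Partition-TreeSHAP never forms such a hybrid.

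### 6.3 General Embeddings

For wider embeddings, the gap between the two procedures grows.

**Theorem 17 (Exponent for Blocks of Width $b$).** *Let $b\ge2$. If every block has at most $b$ columns, every proper tree with $L$ leaves satisfies*

$$\mathbb EV\le L^{1-1/(b+3)}.$$

*Conversely, for some embedding of width $b$, there are arbitrarily large proper trees with $\mathbb EV>L^{1-1/b}$ on which Partition-TreeSHAP visits at most $L^{1/b}$ leaves.*

*Proof.* Let $s=b+3\ge5$. By **Lemma 13**(1) and (2), the upper bound reduces to showing $\sum_l\pi_l^s\le1$ for a single-block tree. Order its leaves so that $\pi_1$ is largest, and write $\pi_1=1-\delta$. We use three facts.

- **(a)** $\sum_l\pi_l\le2^b$, because there are at most $2^b$ hybrids.
- **(b)** $\sum_l(\pi_l-\frac12)_+\le\frac12$. Both children $n_0,n_1$ of a node $n$ are visited only if its test separates $x$ from $z$, which has probability at most $1/2$. Hence $\pi_{n_0}+\pi_{n_1}\le\pi_n+\frac12$. Since also $\pi_{n_0},\pi_{n_1}\le\pi_n$, a split never increases the sum of the excesses $(\pi-\frac12)_+$.
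- **(c)** $\pi_l\le g(\sqrt\delta)$ for $l\ne1$. Consider the test that separates leaf $l$ from leaf $1$, and let $q$ be the mass of the half-space containing $B_l$. Then $\pi_l\le g(q)$ and $\pi_1\le1-q^2$.

Suppose first that $\delta\le1/12$. Then $y:=g(\sqrt\delta)\le\min(\frac12,2\sqrt\delta)$, and facts (a) and (c) give

$$\sum_{l\ne1}\pi_l^s\le2^by^{b+2}\le y^2\le4\delta.$$

This suffices, because $\pi_1^s\le(1-\delta)^5\le1-5\delta+10\delta^2\le1-4\delta$.

Otherwise, every $\pi_l$ is below $11/12$. The convex function $f(y)=y^s-2^{1-s}y$ is nonpositive on $[0,1/2]$. Also $f(11/12)\le3/5$, by direct evaluation for $s=5$ and from $(11/12)^6<3/5$ for $s\ge6$. So $f(y)\le\frac{36}{25}(y-\frac12)_+$ on $[0,11/12]$. Facts (a) and (b) then give

$$\sum_l\pi_l^s\le2^{1-s}\,2^b+\tfrac{18}{25}=0.97.$$

For the converse, embed $2^b$ categories as the corners of $\{0,1\}^b$, and give probability $1/2$ to each of two opposite corners. Let the tree test all columns of $k$ such features, so that $L=2^{kb}$. The count in **Theorem 11** gives $\mathbb EV>L^{1-1/b}$. Partition-TreeSHAP has only $2^k=L^{1/b}$ hybrids. ∎

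## 7 Conclusion

The pruning rules of Interventional TreeSHAP change its order of complexity on average. With independent features, the algorithm visits at most $L^{0.585}$ leaves in expectation and runs in expected time $O(L^{\alpha}\Delta^{1-\alpha})$, which no exact algorithm improves on all trees. One-hot encoding raises the worst-case exponent to about $0.656$, and wide embeddings push it toward one. Partition-TreeSHAP avoids both losses.

These bounds concern the cost per baseline, so methods that preprocess the baselines may still be preferable when there are very many of them. Two quantities remain undetermined. The exponent for $\kappa$-bounded distributions has the form $1-c/\kappa$, and for integer $\kappa$ we only locate $c$ between $0.415$ and $1$. For blocks of width $b$, the exponent is only known to lie between $1-1/b$ and $1-1/(b+3)$.

## References

W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015. arXiv:1306.2410.

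H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

P. Flajolet and C. Puech. Partial match retrieval of multidimensional data. *Journal of the ACM*, 33(2), 1986.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

G. Laberge and Y. Pequignot. Understanding Interventional TreeSHAP: How and why it works. arXiv:2209.15123, 2022.

S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

S. M. Lundberg, G. Erion, H. Chen, et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2, 2020.

A. Nadel and R. Wettenstein. From decision trees to Boolean logic: A fast and unified SHAP algorithm. *AAAI*, 2026. arXiv:2511.09376.

B. Rossman. Shrinkage of decision lists and DNF formulas. *ITCS*, 2021. arXiv:2012.05132.

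L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

B. P. Tunstall. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.

Z. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3, 1987.

R. Wettenstein, A. Nadel and U. Boker. WOODELF-HD: Efficient Background SHAP for high-depth decision trees. arXiv:2604.10569, 2026.

A. Zern, K. Broelemann and G. Kasneci. Interventional SHAP values and interaction values for piecewise linear regression trees. *AAAI*, 2023.
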